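# A SHARP THRESHOLD FOR INVERTING AGGREGATE RANDOM COEFFICIENTS LOGIT DEMAND WITH REPLACEMENT PURCHASES

Claude

*Autonomous unpublished manuscript*

Dynamic versions of the estimator of Berry, Levinsohn, and Pakes (1995) recover demand shocks from sales and carry forward the implied composition of consumers. I determine when this works in the durable goods model of Dubé, Fox, and Su (2012), extended so that goods wear out. Type-specific utilities are taken as known, and all goods share one lifetime distribution. The answer depends on one number, the total variation $V$ of the renewal sequence of that distribution. Inner-loop error in the composition of consumers stays bounded if $V<1$, grows at most linearly if $V=1$, and grows at most at an explicit exponential rate if $V>1$.

When wear follows a finite Markov chain and utilities, prices, and shocks are bounded, the threshold is sharp. If $V\le1$, the complete sales record determines mean utilities in every economy. If $V>1$, there are open sets of two-product economies with seasonal tastes in which errors grow at rates arbitrarily close to the bound. If the initial state of such an economy is unobserved, mean independence of the shocks from instruments does not identify even the sign of the price coefficient. If it is observed, any fixed tolerance lets the GMM objective vanish asymptotically on an interval of price coefficients. The same failures can occur under brand loyalty.

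KEYWORDS: Dynamic demand, share inversion, numerical error, initial conditions, identification, renewal theory.

## 1. INTRODUCTION

AGGREGATE DEMAND ESTIMATION rests on an inversion. Market shares determine mean utilities (Berry (1994), Berry, Gandhi, and Haile (2013)), and instruments then separate the effect of price from the demand shock (Berry, Levinsohn, and Pakes (1995; hereafter BLP), Berry and Haile (2014)). In a dynamic model, the inversion needs an input that is not observed: the composition of the consumers who are in the market. The researcher computes it from earlier inversions, so each period inherits the errors of all earlier periods.

Dubé, Fox, and Su (2012; hereafter DFS) analyzed inversion error in the static nested fixed point (NFP) algorithm and proposed a constrained formulation, MPEC. They expected dynamics to magnify the error, but did not determine by how much. Later work has tightened their static bound (Lee and Seo (2016)) and developed faster static and dynamic algorithms (Conlon and Gortmaker (2020), Fukasawa (2024, 2026), Aguirregabiria, Liu, and Luo (2026)). To my knowledge, there is no characterization of when a long sequence of well-behaved inversions is itself well behaved.

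My first aim is to give one. I let the consumers of DFS return to the market when their good fails. Let $u_k$ be the probability that a consumer who buys today, and always replaces at once, buys again exactly $k$ periods from now. Define

$$V=\sum_{k\ge1}|u_k-u_{k-1}|.$$

For any number of products and types, and for any tastes, errors in the composition of consumers remain bounded when $V<1$. The model of DFS lies exactly on the boundary $V=1$. Every good that eventually fails, but never in its first period, has $V>1$. For wear governed by a finite Markov chain, I find the exact worst-case exponential rate of error growth when $V>1$.

My second aim is to show that, for such wear processes, the same threshold governs identification. A common response to the initial conditions problem (Heckman (1981)) is to start from a guess and rely on a long sample to erase it. This works when $V<1$. When $V>1$, even a doubly infinite sales record can be consistent with a large family of shock paths. The family is rich enough to rationalize a whole interval of price coefficients, whatever the instruments. This holds although all other parameters are known and each period's inversion is unique given the state.

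The closest ideas come from other fields. Observables can fail to reveal shocks in linear and nonlinear time series models (Granger and Andersen (1978), Straumann and Mikosch (2006), Fernández-Villaverde, Rubio-Ramírez, Sargent, and Watson (2007)). In a scalar moving average without unit roots, future data repair the failure; here they do not. Replacement echoes are familiar from vintage capital models (Boucekkine, Germain, and Licandro (1997)). My construction is a horseshoe continued from a singular limit, in the spirit of Aubry and Abramovici (1990) and Palmer (1988).

Sections 2 and 3 set out the model and the estimator. Section 4 gives the positive results and Section 5 their converse. Section 6 treats brand loyalty, and Section 7 concludes.

## 2. THE DEMAND MODEL

There are $J$ products and $R$ consumer types, with masses $\lambda=(\lambda^1,\dots,\lambda^R)>0$. A type $r$ consumer who is in the market at date $t$ buys product $j$ with probability

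$$\pi^r_{j,t}=\frac{\exp(a^r_{j,t}+\delta_{j,t})}{1+\sum_{k=1}^J\exp(a^r_{k,t}+\delta_{k,t})},\qquad \delta_{j,t}=-\alpha p_{j,t}+\xi_{j,t}. \tag{1}$$

She waits with the remaining probability $\pi^r_{0,t}$. Here $p$ is price, $\xi$ is the demand shock, and $\delta$ is mean utility.

The array $a$ collects everything else, including random coefficients and continuation values. It does not depend on the realized shocks. This is so for myopic consumers and, as in DFS, for forward-looking consumers who regard shocks as independent over time. An *economy* is a pair $(\lambda,a)$. It is *seasonal* if $a$ is periodic in $t$, and I write $Y$ for the period.

A consumer who buys at date $t$ returns to the market at $t+\ell$. Lifetimes $\ell\in\{1,2,\dots,\infty\}$ are independent draws from one distribution. Static demand is the case $\ell=1$, and DFS study $\ell=\infty$.

Let $M_t$, $b_t$, and $W_t=M_t-b_t$ be the vectors of masses, by type, of consumers who are in the market, who buy, and who wait. With $G_k=\Pr(\ell>k)$,

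$$M_t=\lambda-\sum_{k\ge1}G_k\,b_{t-k},\qquad b^r_t=M^r_t(1-\pi^r_{0,t}),\qquad S_{j,t}=\sum_rM^r_t\pi^r_{j,t}. \tag{2}$$

The researcher observes sales $S_t$, but not their breakdown by type.

I say that *wear is finite* if a unit moves among finitely many conditions according to a Markov chain and eventually fails with probability one. This covers all bounded lifetime distributions and those whose failure hazard is eventually constant and positive.

With finite wear, a consumer has finitely many states. Call being in the market state 0. If $a$ and $\delta$ are bounded, the probability of being in state 0 a fixed number of periods later is bounded below, from every state. Products of transition matrices therefore contract geometrically. Hence a bounded path $\delta=(\delta_t)_{t\in\mathbb Z}$ generates a unique sales path, denoted $s(\delta)$, along which $M_t$ is bounded away from zero. Run forward, the model always forgets its initial state.

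## 3. THE INVERSION AND THE GMM ESTIMATOR

Throughout, the researcher knows $(\lambda,a)$ and the lifetime distribution. The *history* is the sequence $(b_t)_{t\le0}$. Given a history, a candidate path $\tilde\delta_1,\dots,\tilde\delta_T$ generates masses $\tilde M_t$ and sales $\tilde S_t$ through (1) and (2). Call the path an *$\epsilon$-solution* if

$$\|\tilde S_t-S_t\|_1\le\epsilon,\qquad t=1,\dots,T. \tag{3}$$

Unless stated otherwise, it starts from the true history. Up to the choice of units, (3) is what the stopping rule of NFP and the feasibility tolerance of MPEC guarantee.

With instruments $z_{j,t}$, the GMM objective is a quadratic form in

$$g_T(\alpha,\tilde\delta)=\frac1T\sum_{t=1}^T\sum_{j=1}^J z_{j,t}(\tilde\delta_{j,t}+\alpha p_{j,t}).$$

NFP evaluates it at the $\epsilon$-solution returned by the inner loop. MPEC searches over paths and accepts any $\epsilon$-solution as feasible.

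I write $\Delta M=\tilde M-M$, and similarly for other variables. For vectors of utilities, $|\cdot|$ is the maximum norm.

## 4. A THEORETICAL ANALYSIS OF THE DYNAMIC INVERSION

### 4.1. *Error Within a Period*

LEMMA 1: *Consider two markets at one date with the same $a$, masses $M,\tilde M\ge0$, and mean utilities $\delta,\tilde\delta$.*

(i) *$\|\Delta W\|_1\le\|\Delta M\|_1+\|\Delta S\|_1$. The inequality is strict if $\Delta W$ has entries of both signs.*

(ii) *With $\gamma=\min_{j\ge1}\sum_rM^r\pi^r_j\pi^r_0$,*

$$\gamma\,(1-e^{-|\Delta\delta|})\le\|\Delta M\|_1+\|\Delta S\|_1.$$

Appendix A contains the proofs for this section. Part (i) is an instance of the link between monotonicity, conservation of mass, and nonexpansiveness (Crandall and Tartar (1980)).

In part (ii), $\gamma\ge(1-L)\min_jS_j$, where $L$ is the local Lipschitz constant of the BLP contraction at $\delta$. Thus $1/\gamma$ plays the role of the static amplification factor in DFS. No such factor appears in part (i), so it does not compound over time.

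### 4.2. *Error Across Periods*

The renewal sequence is $u_0=1$ and $u_k=\sum_{i=1}^k\Pr(\ell=i)u_{k-i}$. Put

$$\kappa_k=u_{k-1}-u_k,\qquad V=\sum_{k\ge1}|\kappa_k|\in[0,\infty].$$

If $V>1$, let $\rho^*\in(1,2]$ be the unique solution of

$$\sum_{k\ge1}|\kappa_k|\,\rho^{-k}=1. \tag{4}$$

THEOREM 2: *For every economy and every lifetime distribution, each $\epsilon$-solution satisfies*

$$\|\Delta M_t\|_1\le\epsilon\,\Gamma_t\quad\text{and}\quad\gamma_t\,(1-e^{-|\Delta\delta_t|})\le\epsilon\,\Gamma_t,$$

*where $\gamma_t$ is evaluated on the true path and*

$$\Gamma_t=\begin{cases}1/(1-V),&V<1,\\ t,&V=1,\\ \big((\rho^*)^t-1\big)/(\rho^*-1),&V>1.\end{cases}$$

Table I gives examples. Its second row uses a theorem of Kaluza (1928): if $G_0=1$ and $(G_k)$ is positive and log-convex, then all nonconstant coefficients of $1/\sum_k G_kw^k$ are nonpositive. By (5) below, these coefficients are the $-\kappa_k$, so $V=1-1/E[\ell]$. In the fourth row, $\kappa_k=(-d)^{k-1}$. In the fifth, $u_k$ is the indicator that $n$ divides $k$.

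TABLE I. ERROR GROWTH FOR SEVERAL LIFETIME DISTRIBUTIONS

| Lifetime | $V$ | Behavior of $\Gamma_t$ |
|---|---|---|
| $\ell=1$ (static) | $0$ | $1$ |
| Nonincreasing hazard, finite mean | $1-1/E[\ell]$ | $E[\ell]$ |
| $\ell=\infty$ (DFS) | $1$ | $t$ |
| One safe period, then hazard $d\in(0,1)$ | $1/(1-d)$ | exponential, $\rho^*=1+d$ |
| $\ell=n\ge2$ | $\infty$ | exponential, $(\rho^*)^n-(\rho^*)^{n-1}=2$ |

With finite wear and bounded utilities, $\gamma_t$ is bounded away from zero. When $\ell=\infty$, it declines as the market empties.

### 4.3. *Initial Conditions and Identification*

THEOREM 3: (i) *Suppose $V<1$. If $\tilde\delta$ satisfies (3) for all $t\ge1$, starting from any feasible history, then $\limsup_t\|\Delta M_t\|_1\le\epsilon V/(1-V)$.*

(ii) *Suppose wear is finite, $V\le1$, and $a$ is bounded. Then $s$ is injective on bounded paths.*

Part (i) justifies starting the inversion from a guess. Under part (ii), the sales record reveals $\delta$. Any instrument with $E[z\xi]=0$ and $E[zp]\ne0$ then identifies $\alpha$, as in the static model.

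## 5. FAILURE OF THE INVERSION ABOVE THE THRESHOLD

The main result shows that neither the rate in Theorem 2 nor the threshold in Theorem 3(ii) can be improved.

THEOREM 4: *Suppose wear is finite and $V>1$. Fix $B>0$ and $\rho\in(1,\rho^*)$. For some $R$ and $Y$, there is a nonempty open set of two-product seasonal economies with the following properties. In each of them, there are constants $c,C>0$ such that, for every true path with $\sup_t|\delta_t|\le B$:*

(i) *For every $T$ and $\epsilon>0$, some $\epsilon$-solution has*

$$|\tilde\delta_T-\delta_T|\ge c\min\{1,\epsilon\rho^T\}.$$

(ii) *For every target path $m$ with $\sup_t|m_t|\le B$, there is a random path $\tilde\delta$, bounded by $C$, such that*

$$s(\tilde\delta)=s(\delta)\ \text{ surely},\qquad E[\tilde\delta_t]=m_t\ \text{ for all }t\in\mathbb Z.$$

*Moreover, $\tilde\delta=\Phi(\delta,m,U)$, where $U$ is an i.i.d. uniform sequence and the measurable map $\Phi$ commutes with shifts by $Y$ periods.*

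Appendix B proves the theorem and its corollaries. The mechanism is as follows. Suppose the inversion wrongly assigns a purchase to a consumer who would otherwise have bought in the next period, and who replaces promptly thereafter. Her predicted purchases $k$ periods later change by $-\kappa_k$. To match sales at that date, the inversion must misassign other consumers.

Seasonal tastes can send the positive echoes to one product and the negative echoes to the other. Nothing then cancels, and errors follow $y_t=\sum_k|\kappa_k|y_{t-k}$. Once an error is large, it reaches consumers whose echoes have the opposite sign, and these can return the path to the truth. Such excursions are invisible in sales. They can be inserted block by block, with frequencies that produce any desired mean.

In the corollaries, the economy is one of those in Theorem 4. Prices satisfy $|p_t|\le\bar p$, and the true path $\delta=-\alpha_0p+\xi$ is bounded by $B$.

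COROLLARY 5: *Let $(p,\xi,z)$ be stationary and ergodic under shifts by $Y$ periods, with arbitrary instruments $z$. For every $\alpha$ with $|\alpha|\le B/\bar p$, there is a bounded process $\tilde\xi$, jointly stationary and ergodic with the data under the same shifts, such that*

$$s(-\alpha p+\tilde\xi)=S\quad\text{and}\quad E\big[\tilde\xi_t\mid(p_\tau,z_\tau,S_\tau)_{\tau\in\mathbb Z}\big]=0\ \text{ for all }t.$$

The true shocks may be i.i.d. and prices may be randomized. Even then, the BLP moment restriction does not reveal whether demand slopes down. Knowing the true history restores uniqueness, but only if the sales equations are solved almost exactly.

COROLLARY 6: *Fix finitely many bounded instruments. There is a constant $C$ such that, for every data path, every $T$, every $\epsilon\in(0,1/2)$, and every $|\alpha|\le B/\bar p$, some $\epsilon$-solution from the true history satisfies*

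$$\|g_T(\alpha,\tilde\delta)\|\le C\left(\frac1{\sqrt T}+\frac{\log(1/\epsilon)}{T}\right).$$

At $\epsilon=0$, the objective is that of linear instrumental variables, and NFP and MPEC agree. If $\log(1/\epsilon)=o(T)$, the minimum over the paths that MPEC accepts as feasible tends to zero on the entire interval. Guarding against this requires a number of digits proportional to $T$. By Theorem 2, that many digits also suffice.

Part (i) of Theorem 4 does not rely on myopia. Let consumers have discount factor $\beta<1$ and face i.i.d. $\delta_t$. Given $a$, let $\Omega^r$ be the bounded solution of

$$\Omega^r_t=\beta\Omega^r_{t+1}+E\log\Big(1+\sum_j e^{a^r_{j,t}+\delta_{j,t}}\Big).$$

The seasonal tastes $a^r_{j,t}+\beta\Omega^r_{t+1}-E[\beta^\ell\Omega^r_{t+\ell}]$ then generate (1).

The corollaries hold $a$ fixed as $\alpha$ varies. For myopic consumers, Corollary 5 is therefore a statement of observational equivalence. For forward-looking consumers, it is conditional on continuation values, and I do not claim that their beliefs are rational under $\tilde\xi$.

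## 6. EXTENSION: BRAND LOYALTY

Now let every consumer choose in every period. A loyalty bonus, common to all types, is added in (1) to the product that she bought in the previous period. Related models of state dependence appear in Dubé, Hitsch, and Rossi (2010) and Shcherbakov (2016).

The consumer's state is her last choice, with state 0 for no purchase. An economy now includes the bonus, and the history is the distribution of states at date 1.

THEOREM 7: *In the two-product loyalty model, the conclusions of Theorem 4 hold for every $B>0$ and $\rho\in(1,2)$. So do Corollaries 5 and 6.*

The proof is also in Appendix B. For scale, a factor of 2 per period compounds to $10^{14}$ in 47 periods.

## 7. CONCLUSIONS

Uniqueness of the share inversion in each period does not make a dynamic demand model invertible. With replacement purchases and finite wear, invertibility for all bounded tastes holds exactly when $V\le1$. This condition can be checked from the lifetime distribution alone.

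The negative results are worst-case statements. Their economies form open sets, but they have many types and large seasonal differences in tastes, and I have not shown that estimated models fall in these sets. What follows is that, when $V>1$, a guarantee for the estimator must restrict tastes or shocks further, or use more data. Corollary 5 does not rule out identification from a parametric law for the shocks, such as the normal likelihood of DFS. Models with voluntary upgrading (Schiraldi (2011), Gowrisankaran and Rysman (2012)) are not covered.

## APPENDIX A: PROOFS FOR SECTION 4

PROOF OF LEMMA 1: (i) Purchases of $j$ by type $r$ are $X^r_j=W^r\exp(a^r_j+\delta_j)$. Also $M^r=W^r+\sum_jX^r_j$ and $S_j=\sum_rX^r_j$. Let $e_r=\operatorname{sgn}\Delta W^r$ and $f_j=\operatorname{sgn}\Delta\delta_j$. Then

$$\sum_re_r\Delta M^r+\sum_jf_j\Delta S_j=\|\Delta W\|_1+\sum_{r,j}(e_r+f_j)\Delta X^r_j.$$

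If $e_r+f_j>0$, both signs are nonnegative, so $\Delta X^r_j\ge0$. The case $e_r+f_j<0$ is symmetric. Every term of the last sum is thus nonnegative, which gives the inequality.

Suppose $\Delta W$ has entries of both signs. Choose $r$ with $e_r=1$ if $f_1\ge0$, and with $e_r=-1$ otherwise. The $(r,1)$ term is then positive.

(ii) Let $D=|\Delta\delta|$ be attained at product $j$. If $\Delta\delta_j=D$, then

$$\tilde\pi^r_j\ge\frac{\pi^r_j}{1-\pi^r_0(1-e^{-D})}\ge\pi^r_j+\pi^r_j\pi^r_0(1-e^{-D}).$$

If $\Delta\delta_j=-D$, then

$$\tilde\pi^r_j\le\frac{\pi^r_j}{1+\pi^r_0(e^{D}-1)}\le\pi^r_j-\pi^r_j\pi^r_0(1-e^{-D}).$$

In both cases, $\gamma(1-e^{-D})\le|\sum_rM^r\tilde\pi^r_j-S_j|\le\|\Delta M\|_1+|\Delta S_j|$. *Q.E.D.*

PROOF OF THEOREM 2: Let $F(w)$, $G(w)$, $u(w)$, and $\kappa(w)$ be the generating functions of $\Pr(\ell=k)$, $G_k$, $u_k$, and $\kappa_k$, where $G_0=1$ and $\kappa_0=0$. Then $G=(1-F)/(1-w)$ and $u=1/(1-F)$. Hence

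$$1-\kappa(w)=(1-w)u(w)=1/G(w). \tag{5}$$

Read $w$ as the lag operator. Equation (2) gives $\Delta W=-G(w)\Delta b$, and $\Delta b_t=0$ for $t\le0$. By (5), $\Delta b=-(1-\kappa(w))\Delta W$. Since $\Delta M=\Delta W+\Delta b$,

$$\Delta M_t=\sum_{k\ge1}\kappa_k\,\Delta W_{t-k}. \tag{6}$$

Lemma 1(i) now shows that $y_t=\|\Delta M_t\|_1+\epsilon$ satisfies

$$y_t\le\epsilon+\sum_{k=1}^{t-1}|\kappa_k|\,y_{t-k}.$$

Define $h_0=1$ and $h_n=\sum_{k=1}^n|\kappa_k|h_{n-k}$. By induction, $y_t\le\epsilon(h_0+\dots+h_{t-1})$.

If $V<1$, then $\sum_nh_n=1/(1-V)$. If $V=1$, induction gives $h_n\le1$. If $V>1$, induction and (4) give $h_n\le(\rho^*)^n$. In all cases $y_t\le\epsilon\Gamma_t$, and Lemma 1(ii) completes the proof. *Q.E.D.*

PROOF OF THEOREM 3: In both parts, $\kappa$ is summable. So is $G$, by (5) in part (i) and by finite wear in part (ii). All masses are bounded, so (6) holds on $\mathbb Z$ even when the histories differ.

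(i) Let $X=\limsup_t\|\Delta M_t\|_1$. Lemma 1(i) and (6) give $X\le V(X+\epsilon)$.

(ii) Suppose $s(\tilde\delta)=s(\delta)$. Total purchases agree at all dates, so the entries of each $\Delta W_t$ sum to zero. Let $X=\sup_t\|\Delta W_t\|_1$. By (6), $\|\Delta M_t\|_1\le X$ for all $t$.

Choose dates along which $\|\Delta W_t\|_1\to X$ and the bounded vectors $(a_t,\delta_t,\tilde\delta_t,M_t,\tilde M_t)$ converge. The two limiting markets have $\Delta S=0$ and $\|\Delta W\|_1=X\ge\|\Delta M\|_1$. If $X>0$, then $\Delta W$ has entries of both signs, contradicting Lemma 1(i). Hence $X=0$ and $\Delta M_t=0$ for all $t$. Lemma 1(ii) gives $\tilde\delta=\delta$. *Q.E.D.*

## APPENDIX B: PROOFS FOR SECTIONS 5 AND 6

The two models are treated together. Let $\sigma(x)=1/(1+e^{-x})$, $\nu=\sigma(-B)$, and $\chi=(1,-1)$. I use the following fact twice.

**Restarting.** *If paths $\delta,\tilde\delta$ in a fixed bounded set have equal sales at dates $1,\dots,T$, then $\tilde\delta$, run from the history of $\delta$, is an $\epsilon$-solution with $\epsilon=C\sup_{t\le0}|\tilde\delta_t-\delta_t|$.*

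Indeed, geometric contraction of the transition matrices bounds the distance between the two state distributions at date 1 by such a quantity. Applying the same stochastic matrices to both does not increase their $\ell_1$ distance.

### B.1. *Plans and Pulses*

Each consumer will have a *decision product* $j$ and one *decision date* every $Y$ periods. On that date she chooses between $j$ and not buying. She then follows a *plan* for at most $g$ dates, and abstains until her next decision date.

Suppose she is in state 0 on her decision date. Buying rather than not buying changes her expected purchases $k$ dates later by $v_k$ for product $j$ and by $v'_k$ for the other product.

A *group* consists of two types that behave alike on the decision date. A fraction $\theta\in(0,1)$ follows the plan, and the rest abstain. For a main plan and an auxiliary plan, define

$$A_\pm(w)=1+\theta\sum_k(v_k\pm v'_k)w^k\ \ \text{(main)},\qquad A^\circ(w)=1+\theta\sum_k(v_k-v'_k)w^k\ \ \text{(auxiliary)}.$$

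I claim that the plans and $\theta$ can be chosen to satisfy two conditions.

**(P1)** $A_+$ and $A_-$ have no zeros on the unit circle, and $A_-(1/\zeta)=0$ for a real $\zeta$ with $|\zeta|>\rho$.

**(P2)** There are sequences $x,x^\circ$, vanishing for $t>0$, such that

$$A_-x+A^\circ x^\circ=0. \tag{7}$$

For $t\le0$, they satisfy $x_t\ne0$ and $x_tx^\circ_t\ge0$. For all sufficiently negative $t$, $x^\circ_t=0$ and $x_t$ is a fixed multiple of $\zeta^t$.

*Replacement model.* A plan lists, for each $k\le g$, a product that the consumer buys if she is in the market. A buyer then purchases at lag $k$ with probability $u_k$, and a nonbuyer with probability $u_{k-1}$. The response is $-\kappa_k$, on the listed product.

The main plan lists the decision product when $\kappa_k\ge0$ and the other product otherwise. The auxiliary plan does the reverse. With $\phi(w)=\theta\sum_{k\le g}|\kappa_k|w^k$,

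$$A_-=1-\phi,\qquad A^\circ=1+\phi,\qquad A_+=1-\theta\sum_{k\le g}\kappa_kw^k.$$

Since $\rho<\rho^*$, we can choose $g$ with $\kappa_g\ne0$ so that $\phi(1/\rho)>1$ for all $\theta$ near 1. Then $\phi(1/\zeta)=1$ for some $\zeta>\rho$. A nonconstant real polynomial takes real values at only finitely many points of the unit circle. So only finitely many $\theta$ give $A_\pm$ a zero there, and (P1) can be met.

For (P2), let $y_t=\zeta^t$ for $t\le-g$ and $y_t=0$ otherwise. The sequence $\phi y$ equals $y$ for $t\le-g$, is positive for $-g<t\le0$, and vanishes for $t>0$. Take $x=(\phi y+y)/2$ and $x^\circ=(\phi y-y)/2$.

*Loyalty model.* On each date of a plan, the consumer repeats her decision product if she bought it in the previous period. Otherwise she takes a listed default.

The main plan lasts one date, with the other product as default. The auxiliary plan lasts two dates, with no purchase and then the other product as defaults. Thus

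$$A_+=1,\qquad A_-=1+2\theta w,\qquad A^\circ=1+\theta w+2\theta w^2.$$

Take $\theta\in(\rho/2,1)$ and $\zeta=-2\theta$, which gives (P1). Let $x^\circ_{-1}=1$ and $x^\circ_t=0$ otherwise. Then (P2) holds with

$$x_0=-1,\qquad x_{-1}=\frac{1-\theta}{2\theta},\qquad x_t=-\frac{1+\theta}{4\theta^2}\,\zeta^{t+2}\quad(t\le-2).$$

### B.2. *The Economy*

By (P2), $|x_t|/|\zeta|^t$ is bounded above and away from zero on $t\le0$. So we can choose $H$ such that $x^\circ$ is supported in $(-H,0]$ and, with $N=2H$,

$$N\sum_{l\ge1}|x_{t-lH}|\le\frac\nu4|x_t|,\qquad -H<t\le0. \tag{8}$$

*Block* $n$ consists of the dates in $(nH-H,nH]$. A date $t$ in block $n$ has *position* $\bar t=t-nH$. Write $\omega_t=|x_{\bar t}|$. Number the $N$ pairs $(j,\bar t)$ by $h=1,\dots,N$, and set

$$e_h=\chi_j\operatorname{sgn}x_{\bar t},\qquad d_{h,l}=\operatorname{sgn}(l)\big(2|l|+1\{|l|=h\}\big),\quad l=-N,\dots,N.$$

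For each $h$, the sequence $d_{h,l}$ is odd in $l$ and increases in steps of at least 1.

Let $Y$ be a large multiple of $H$, and let $K$ be large. For each product $j$ and each date $t$ modulo $Y$, create the following groups with that decision product and date:

- $2N+1$ main groups, each of mass $\omega_t$, with thresholds $d_{h,l}$;
- if $x^\circ_{\bar t}\ne0$, also $2N$ auxiliary groups, each of mass $|x^\circ_{\bar t}|$, with thresholds at the midpoints between consecutive $d_{h,l}$.

Rescaling these masses to sum to one would change only constants.

Let $\Lambda=10(N+1)K$. The array $a$ is as follows.

- On the decision date, the decision product has $a$ equal to $-K$ times the threshold.
- On plan dates in the replacement model, the listed product has $a=\Lambda$.
- On plan dates in the loyalty model, the decision product has $a=-\Lambda$, and the other product has $a=\Lambda$ when it is the default. The loyalty bonus is $3\Lambda$.
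- Every other entry is $-4\Lambda$.

A *code* $i$ assigns an integer in $[-N,N]$ to each block. Write $i_t$ for its value on the block containing $t$. For a code $i$ and numbers $\psi_{j,t}\in[\nu/2,1-\nu/2]$, define

$$\delta_{j,t}(i,\psi)=Ke_hd_{h,i_t}+\sigma^{-1}(\psi_{j,t}). \tag{9}$$

These mean utilities are at most $(2N+2)K$ in absolute value when $K$ is large. Hence, as $K\to\infty$, consumers follow their plans and otherwise abstain. From state 0 on the decision date, main group $e_hi_t$ buys with probability $\psi_{j,t}$. Groups with lower thresholds buy, and groups with higher thresholds do not. Choice probabilities from every state converge uniformly, together with their derivatives in $\psi$.

Let $s^0(i,\psi)$ denote sales under these limiting choices when every consumer is in state 0 on her decision date. The masses of main and auxiliary consumers who buy $j$ on decision date $t$ are then

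$$\omega_t(N+\psi_{j,t})+\chi_jx_{\bar t}\,i_t\qquad\text{and}\qquad|x^\circ_{\bar t}|N+\chi_jx^\circ_{\bar t}\,i_t.$$

Let $\mathbf A$ act on $\mathbb R^2$-valued sequences as $A_+$ in the direction $(1,1)$ and as $A_-$ in the direction $\chi$. For a fixed periodic sequence $\bar s$,

$$s^0(i,\psi)=\bar s+\mathbf A(\omega\psi)+\chi\big[A_-(x_{\bar t}\,i_t)+A^\circ(x^\circ_{\bar t}\,i_t)\big].$$

Shift (7) by $nH$, multiply by the code of block $n$, and sum over $n$. This shows that the bracket equals $-A_-r(i)$, where $r_t(i)=\sum_{l\ge1}i_{t+lH}\,x_{\bar t-lH}$. Together with (8), we obtain

$$s^0(i,\psi)=\bar s+\mathbf A\big(\omega\psi-\chi\,r(i)\big),\qquad|r_t(i)|\le\nu\omega_t/4. \tag{10}$$

Thus a small adjustment of $\psi$ offsets the effect of any code on $s^0$.

### B.3. *From Limiting Choices to Logit Choices*

For a bounded sequence $y$, let $\|y\|_{(t)}=\sup_\tau2^{-|t-\tau|/Y}|y_\tau|$. Call a map $f$ between bounded sequences *$C$-local* if

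$$|f_t(y)-f_t(y')|\le C\|y-y'\|_{(t)}\quad\text{for all }t.$$

Such a map is $C$-Lipschitz in each of these norms and in the supremum norm.

LEMMA 8: *Fix $\eta>0$. For all large $Y$, and then for all large $K$, the remainder*

$$\mathcal E(i,\psi)=s(\delta(i,\psi))-s^0(i,\psi)$$

*is bounded by $\eta$ and is $\eta$-local. Its value at $t$ depends only on dates up to $t$. The same holds when $s$ is computed in any sufficiently close economy.*

PROOF: Dependence on current and past dates only is immediate. For the bounds, write $y=(i,\psi)$, and use the $\ell_1$ norm for distributions and the maximum absolute row sum for matrices. Call the *size* of a function its supremum plus its Lipschitz constant.

Over $Y$ dates, $y$ ranges over finitely many boxes, one for each code, at mutual distance at least 1. Uniform convergence of values and derivatives therefore implies convergence in size.

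Fix a type and one of its decision dates $\tau$. Let $\mu_\tau$ be its state distribution, and let $\mu^0$ be the point mass at state 0. Write its transition matrix over the next $Y$ dates as $\mathbf 1\mu^0+\Xi(y)$.

In the limit $K\to\infty$, this matrix has two factors. The first covers $g+1$ dates, is stochastic, and has size bounded independently of $Y$. The second is the $(Y-g-1)$th power of the abstention matrix, which tends to $\mathbf 1\mu^0$ as $Y\to\infty$. So, given $\eta'\le1/4$, the size of $\Xi$ is below $\eta'$ for large $Y$ and then large $K$.

Since $\mu_{\tau+Y}=\mu^0+\mu_\tau\Xi(y)$, we have $\|\mu_\tau-\mu^0\|_1\le\eta'$ at every decision date. For two inputs,

$$\|\Delta\mu_{\tau+Y}\|_1\le\eta'\|\Delta\mu_\tau\|_1+\eta'\max_{\tau\le t<\tau+Y}|\Delta y_t|.$$

Iterating backward gives, for $\tau\le t<\tau+Y$,

$$\|\Delta\mu_\tau\|_1\le\sum_{k\ge1}(\eta')^k2^{k+1}\|\Delta y\|_{(t)}\le8\eta'\|\Delta y\|_{(t)}.$$

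Let $\mu_\tau Z_t(y)$ be the type's purchase probabilities at such a date $t$, and let $Z^\infty_t$ be the limit of $Z_t$ as $K\to\infty$. Per unit of mass, the type contributes

$$(\mu_\tau-\mu^0)Z^\infty_t+\mu_\tau(Z_t-Z^\infty_t)$$

to $\mathcal E_t$.

The first term vanishes unless $t-\tau\le g$. The total mass of such types and the size of $Z_t^\infty$ are bounded independently of $Y$ and $K$. The sum of the first terms therefore has supremum and locality constant $O(\eta')$, uniformly in $Y$. For fixed $Y$, the sum of the second terms has supremum and locality constant tending to zero as $K\to\infty$. Choose $\eta'$, then $Y$, then $K$, so that both totals are below $\eta/2$.

Finally, $\Xi$ and $Z_t$ vary continuously, in size, with the utilities. Changes in masses multiply the bounded and local maps $\mu_\tau Z_t$. The bounds with $\eta$ therefore persist in a neighborhood of the economy. *Q.E.D.*

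### B.4. *Proof of Theorems 4 and 7*

The constants are chosen in the order $H$, $\eta$, $Y$, $K$, and last the neighborhood in Lemma 8. Let $\psi^0=\sigma(\delta)$. Its entries lie in $[\nu,1-\nu]$, and $\delta=\delta(0,\psi^0)$.

*Step 1: Every code reproduces the data.* By (P1), $\mathbf A$ has an inverse on bounded sequences. This inverse is a two-sided convolution with exponentially decaying coefficients. The coefficients of $r$ also decay exponentially. Hence $\omega^{-1}\mathbf A^{-1}$ and $\omega^{-1}r$ are $C_0$-local, with one constant $C_0$ for all large $Y$. Require $2C_0\eta\le\nu/4$.

By (10), the equation $s(\delta(i,\psi))=s(\delta)$ is equivalent to

$$\psi=\psi^0+\omega^{-1}\chi\,r(i)-\omega^{-1}\mathbf A^{-1}\big[\mathcal E(i,\psi)-\mathcal E(0,\psi^0)\big].$$

The right side maps the supremum-norm ball of radius $\nu/2$ around $\psi^0$ into itself, with Lipschitz constant at most $1/2$. It has a unique fixed point $\psi(i)$ there, and $\psi(0)=\psi^0$. Subtracting the equations for two codes gives

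$$\|\psi(i)-\psi(i')\|_{(t)}\le(2C_0+1)\|i-i'\|_{(t)}. \tag{11}$$

Write $\delta[i]=\delta(i,\psi(i))$. These paths are uniformly bounded, and all generate the sales $s(\delta)$.

*Step 2: Proof of part (ii).* For each block $n$, take $q_n\in\mathbb R^N$ with $\|q_n\|_1\le1$. Draw the codes of the blocks independently. For $l=1,\dots,N$, block $n$ receives the code $l\operatorname{sgn}q_{n,l}$ with probability $|q_{n,l}|$. It receives 0 with the remaining probability.

By (9), the vector of expected mean utilities on block $n$ is

$$KDq_n+\Psi_n(q),\qquad D=(e_hd_{h,l})_{h,l=1}^N,$$

where $\Psi_n(q)$ is the expectation of $\sigma^{-1}(\psi(i))$ on that block. Up to row signs, $D$ equals $I+2\cdot\mathbf 1(1,\dots,N)$. That matrix has determinant $1+N(N+1)$, so $D$ is invertible.

The entries of $\Psi$ are bounded by $\sigma^{-1}(1-\nu/2)$. Codes drawn under $q$ and $q'$ can be coupled so that they differ on block $n$ with probability at most $\|q_n-q'_n\|_1$. Under this coupling,

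$$E\|i-i'\|_{(t)}\le2N\sum_n2^{-\operatorname{dist}(t,\,\text{block }n)/Y}\|q_n-q'_n\|_1.$$

By (11), $\Psi$ is thus Lipschitz in the norm $\sup_n\|q_n\|_1$, with a constant that does not depend on $K$.

For large $K$, the map $q\mapsto(KD)^{-1}(m-\Psi(q))$, applied block by block, is therefore a contraction of the unit ball into itself. At its fixed point, $E\,\delta_t[i]=m_t$ for all $t$.

Generate the code of block $n$ from $U_{nH}$, and set $\Phi(\delta,m,U)=\delta[i]$. Both fixed points are limits of measurable iterations, so $\Phi$ is measurable. Both are unique, so $\Phi$ commutes with shifts by $Y$.

*Step 3: Proof of part (i).* Choose $\rho_1\in(\rho,|\zeta|)$ such that $A_\pm$ have no zeros on $|w|=1/\rho_1$. On sequences with finite norm

$$\|y\|_*=\sup_t\rho_1^{T-t}|y_t|,$$

the operator $\mathbf A$ then has an inverse $\mathbf A_*^{-1}$, whose norm $C_1$ does not depend on $T$. Require also $4C_1\eta\le\min\omega$.

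Take $0<\beta_0\le\nu\min\omega/4$. Let $y^0_t=\beta_0\zeta^{t-T}\chi$ for $t\le T$, and $y^0_t=0$ afterward. Then $\|y^0\|_*=\beta_0$, and $(\mathbf Ay^0)_t=0$ for $t\le T$.

For $\|y\|_*\le2\beta_0$, define

$$f_t(y)=\mathcal E_t(0,\psi^0+y/\omega)-\mathcal E_t(0,\psi^0)\quad(t\le T),\qquad f_t(y)=0\quad(t>T).$$

Only dates up to $T$ enter, and on those dates $|y_t|/\omega_t\le\nu/2$. Since $\mathcal E$ is $\eta$-local and depends only on current and past dates, $f$ is $(\eta/\min\omega)$-Lipschitz in $\|\cdot\|_*$. Also $f(0)=0$.

Hence $y\mapsto y^0-\mathbf A_*^{-1}f(y)$ is a contraction of the ball of radius $2\beta_0$. Its fixed point satisfies $\|y-y^0\|_*\le\beta_0/2$, and $\mathbf Ay+f(y)$ vanishes at all dates $t\le T$.

By (10), the path $\tilde\delta_t=\sigma^{-1}(\psi^0_t+y_t/\omega_t)$, $t\le T$, has the same sales as $\delta$ through date $T$. It satisfies

$$|\tilde\delta_T-\delta_T|\ge2\beta_0/\max\omega,\qquad\sup_{t\le0}|\tilde\delta_t-\delta_t|\le C\beta_0\rho_1^{-T}.$$

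By restarting, it is a $C'\beta_0\rho_1^{-T}$-solution from the true history. Take $\beta_0=\min\{\nu\min\omega/4,\ \epsilon\rho_1^T/C'\}$. *Q.E.D.*

### B.5. *Proofs of the Corollaries*

PROOF OF COROLLARY 5: Take $U$ independent of $(p,\xi,z)$, and set

$$\tilde\xi=\Phi(\delta,-\alpha p,U)+\alpha p.$$

Then $s(-\alpha p+\tilde\xi)=S$ and $E[\tilde\xi_t\mid p,\xi,z]=0$. Since $S$ is a function of $(p,\xi)$, the stated moment condition follows.

The product of an ergodic process and an independent i.i.d. process is ergodic. Because $\Phi$ commutes with the shift, joint stationarity and ergodicity follow. *Q.E.D.*

PROOF OF COROLLARY 6: Fix the data and draw the code $i$ as in Step 2, with $m=-\alpha p$. The vector $X=Tg_T(\alpha,\delta[i])$ has mean zero.

By (9) and (11), changing the code of one block changes $X$ by at most $C2^{-k/Y}$, where $k$ is the distance from that block to $[1,T]$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of the squares of such changes. Hence $E\|X\|^2\le CT$, and some code $i$ has $\|X\|\le C\sqrt T$.

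Let $i'$ equal zero on blocks $n\le n_0$ and agree with $i$ afterward. By (9) and (11),

$$\sup_{t\le0}|\delta_t[i']-\delta_t|\le C2^{-n_0H/Y},\qquad\sum_{t\ge1}|\delta_t[i']-\delta_t[i]|\le C(n_0+1).$$

By the first bound and restarting, $\delta[i']$ is an $\epsilon$-solution for some $n_0=O(\log(1/\epsilon))$. By the second, its sample moments differ from $X/T$ by $O(\log(1/\epsilon)/T)$. *Q.E.D.*
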